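# On efficient Cox regression for interval-censored data with an unmodelled longitudinal covariate observed at randomly timed visits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Cox regression when one series of clinic visits supplies both an interval for the event time and noisy readings of a time-varying marker. Such data are usually analysed by modelling the marker. We show that this is unnecessary when visits are randomly timed, with a positive intensity that is known or log-linear in the observed history, and follow-up ends at a common closing visit. We assume a bounded marker with bounded drift and variance rate that does not jump at visits, independent errors from one unknown light-tailed law, a Lipschitz baseline hazard, and nonsingular complete-data information. One estimator then has two properties. At every fixed visit rate, it is root-$n$ consistent and efficient in the model that leaves the marker dynamics, including their response to visits, unrestricted. If the visit rate diverges, however slowly, it has the same first-order expansion as Cox's estimator based on exact event times and continuous error-free monitoring. In contrast, a common deterministic visit rule, even an adaptive one, needs at least of order $n^{1/(2p)}$ visits per individual for a uniform root-$n$ rate over markers with $p$ bounded derivatives.

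## 1 Introduction

In many clinical studies a single examination measures a marker and establishes whether the disease has progressed. The progression time is then interval-censored, and the marker is seen only a few times and with error. In the melanoma trial analysed by Webb, Zou, Lo and Ma (2024), lesion size was recorded 3.4 times per patient on average. The question of interest is how the current marker value affects the hazard, although neither the time of progression nor the marker at that time is observed.

The usual solution is a joint model, in which a few random effects describe each trajectory. Versions for interval censoring include Chen et al. (2018), Yi et al. (2020) and the penalised likelihood method of Webb et al. (2024). The limit theorem of Webb et al. takes the trajectory basis and variance components as known, lets the number of measurements per individual diverge, and contains an unevaluated bias term. They leave open what happens with several markers, correlated random effects or misspecified distributions. These questions share a more basic one: how much can be learnt about the hazard ratio without a longitudinal model?

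Earlier work removes parts of the difficulty. Zeng et al. (2016) obtain efficient estimators under interval censoring when external covariates are observed continuously. Wen and Chen (2014) handle a mismeasured time-fixed covariate of unknown law under proportional odds. With exact event times, Tsiatis and Davidian (2001) dispense with the random effects distribution but retain the trajectory basis. Cao et al. (2015) dispense with the basis, at a rate slower than root-$n$, while Sun et al. (2021) use measurements taken at the events. Carrying the last value forward is biased (Jiang et al., 2020).

In this article we answer the question for randomly timed visits, under the design of Section 2 and the regularity conditions in Assumption 4.1. At any fixed visit rate, the coefficients are identified, and we find the information bound and attain it. When the rate diverges, even like $\log\log n$, the same estimator attains the complete-data bound. Interval censoring, intermittent measurement, measurement error and the absence of a marker model then cost nothing to first order. We also prove that no common deterministic visit rule has this property. To our knowledge, no root-$n$ estimator has been published for interval-censored data with an unmodelled, intermittently observed marker.

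Several ingredients have precedents. These are the induced hazard of Prentice (1982), inverse visit-intensity weighting (Lin et al., 2004), and the use of other measurements to correct for error (Huang and Wang, 2000). Integration by parts over a random inspection time appears in van der Laan and Robins (1998), and the related information calculus in Geskus and Groeneboom (1999). Attaining efficiency through many moment conditions follows Chamberlain (1987) and Donald et al. (2003). Cai and Yuan (2011) contrast common and random designs for estimating a mean function.

Section 2 sets out the model, Section 3 constructs the estimator, and Section 4 states the large sample results. Section 5 discusses their scope. Lemmas and proofs are in the Supplementary Material.

## 2 Model setup

We follow $n$ independent and identically distributed individuals on $[0,1]$, and omit the individual index where possible. Let $T$ be the event time, $N(t)=1\{T\le t\}$ and $Y(t)=1\{T\ge t\}$. The vector $Z(t)=(x^\top,z(t)^\top)^\top\in\mathbb R^d$ contains time-fixed covariates $x$ and markers $z(t)$, and is predictable for a filtration $(\mathcal F_t)$. With $\theta_0=(\beta^\top,\gamma^\top)^\top$, the Cox model states that

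$$M(t)=N(t)-\int_0^tY(u)h_0(u)e^{\theta_0^\top Z(u)}du\quad\text{is a martingale.}\tag{2.1}$$

The markers may be internal, and may respond to earlier visits, for example through changes of treatment.

At time 0 we record an $\mathcal F_0$-measurable vector $H_0$ that includes $x$. There follow random visits $V_1<V_2<\cdots$ in $(0,1)$ and a closing visit at time 1. Each reveals whether the event has occurred. Let $\Delta=N(1)$. Follow-up stops at $T^R$, which is the first visit after $T$ if $\Delta=1$, and is 1 otherwise. At each event-free random visit we measure $W_k=Z(V_k)+\varepsilon_k$, with no error in the coordinates of $x$.

The record $H(t)$ consists of $H_0$ and the pairs $(V_k,W_k)$ with $V_k<t\wedge T$. We write $s=s(H)$ for the time of the last visit in a record $H$, with $s(H_0)=0$. The observed data are $O=(H(1),T^R,\Delta)$.

Let $D$ be the point process of the pairs $(V_k,\varepsilon_k)$. We assume that it has no point at time $T$ and that

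$$\tilde D(dt,de)=D(dt,de)-1\{t\le T^R\}\,\alpha(t,H(t))\,dt\,\mathcal E(de)\quad\text{is a martingale measure.}\tag{2.2}$$

Thus visits depend only on the observed record, and errors are independent draws from an unknown law $\mathcal E$. Put $c(\theta)=\int e^{\theta^\top e}\mathcal E(de)$, and assume $c(\theta_0)<\infty$. The intensity $\alpha$ is known, except in Proposition 4.1. For a constant $K$ and a known visit rate $m$,

$$K^{-1}\le m\le\alpha(t,H)\le Km.\tag{2.3}$$

Poisson visits of rate $m$ are the simplest example.

Let $\lambda=h_0/c(\theta_0)$, let $\pi$ be the law of $H_0$, and let $Q(\cdot\mid t,H)$ be the law of $Z(t)+\varepsilon$ given $H(t)=H$ and $T\ge t$. Define

$$\mu(t,H)=\lambda(t)\int e^{\theta_0^\top w}Q(dw\mid t,H),\qquad S(t,H)=\exp\Big\{-\int_s^t\mu(u,H)du\Big\}.\tag{2.4}$$

**Proposition 2.1.** *(a) Under (2.1)–(2.3), $O$ has the law generated as follows. Draw $H=H_0$ from $\pi$. Draw the next visit time $t$ with hazard $\alpha(\cdot,H)$, truncated at 1. Declare the individual event-free with probability $S(t,H)$. If event-free and $t<1$, draw $w$ from $Q(\cdot\mid t,H)$, append $(t,w)$ to $H$ and draw the next visit. Otherwise stop.*

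*(b) Conversely, take any $(\theta_0,\lambda,Q,\pi)$ such that $\mu$ is bounded and $Q$ leaves $x$ fixed. The law in (a) arises from a model satisfying (2.1)–(2.2).*

We denote this family of observed-data laws by $\mathcal P$. Efficiency in $\mathcal P$ is meant in the sense of the convolution theorem (van der Vaart, 1998, Chapter 25), for paths that move $\theta$ and make bounded perturbations of $\log\lambda$, $Q$ and $\pi$.

## 3 Estimation

### 3.1 Unbiased estimating functions

An *instrument* is a measurable function $\phi(t,H)$ that is absolutely continuous in $t\in[s,1]$, with derivative $\dot\phi$. We abbreviate $\phi(t,H(t))$ to $\phi(t)$, and do likewise for $\alpha$. Define the observable quantities

$$\mathsf N(\phi)=\Delta\Big\{\phi(T^R)-1\{T^R<1\}\frac{\dot\phi(T^R)}{\alpha(T^R)}\Big\},\qquad \mathsf R_\theta(\phi)=\sum_{V_k<T}\frac{\phi(V_k)e^{\theta^\top W_k}}{\alpha(V_k)},$$

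and $\mathsf C(\phi)=m^{-1/2}\int\phi\,d\tilde D$. The record does not change between $T$ and $T^R$, so

$$\begin{aligned}\mathsf N(\phi)&=\int\phi\,dN-\int 1\{t>T\}\frac{\dot\phi}{\alpha}\,d\tilde D,\\ \mathsf R_\theta(\phi)&=c(\theta)\int Y\phi e^{\theta^\top Z}dt+\int \frac{Y\phi e^{\theta^\top(Z+e)}}{\alpha}\,d\tilde D.\end{aligned}\tag{3.1}$$

In particular, $\mathsf N(\phi)$ is an exactly unbiased substitute for the unobserved $\Delta\phi(T)$, and

$$U(\phi)=\mathsf N(\phi)-\mathsf R_{\theta_0}(\lambda\phi)$$

has mean zero at every visit rate.

### 3.2 Removing the baseline hazard

For a predictable process $a$, let

$$r_{a,\theta}(t)=c(\theta)E\{a(t)Y(t)e^{\theta^\top Z(t)}\},\qquad r_a=r_{a,\theta_0},\qquad f_a=\lambda r_a,\qquad a^\circ=r_1a-r_a.$$

Then $r_{a^\circ}=0$, and

$$\bar\Psi(a,\theta):=\int_0^1(f_ar_{1,\theta}-f_1r_{a,\theta})dt=-\frac{c(\theta)}{c(\theta_0)}E\int a^\circ e^{(\theta-\theta_0)^\top Z}dN\tag{3.2}$$

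vanishes at $\theta_0$. Its gradient there is $-G(a)$, where $G(a)=E\int a^\circ Z\,dN$.

Let $\psi_0=1$, $\psi_u(t)=\sqrt2\cos(\pi ut)$ and $J=\lceil n^{2/7}\rceil$. By (3.1), $\mathsf N(a\psi_u)$ and $\mathsf R_\theta(a\psi_u)$ are unbiased for the cosine coefficients of $f_a$ and $r_{a,\theta}$. We therefore estimate (3.2) by

$$\Psi(a,\theta)=\frac1{n(n-1)}\sum_{i\ne i'}k_{ii'}(a,\theta),$$

$$k_{ii'}(a,\theta)=\sum_{u<J}\{\mathsf N_i(a\psi_u)\mathsf R_{i',\theta}(\psi_u)-\mathsf N_i(\psi_u)\mathsf R_{i',\theta}(a\psi_u)\}.$$

### 3.3 Choice of instruments and the estimator

For an integer $b\ge1$, let $[w]_b$ clip each coordinate of $w$ to $[-b,b]$. Define a moving average $F_b(H)\in\mathbb R^d$ that starts at zero and, at each event-free random visit, changes by $(b/m)([W_k]_b-F_b)$. If $m<b$, set $F_b=0$.

Let $a_1,a_2,\ldots$ list, in an order that does not depend on $n$ or $m$, the instruments

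$$\frac{(1-t)^l\,1_B(H)}{(l+1)(m+1)}\qquad\text{and the coordinates of}\qquad\frac{(1-t)^lF_b(H)}{2(l+1)b^2}.\tag{3.3}$$

Here $l\ge0$, $b\ge1$, and $B$ ranges over a countable algebra generating the Borel sets of records. Each $a_j$ is *standardised*: $|a_j|\le1$, $|\dot a_j|\le1$, and its jumps at visits are at most $1/m$.

Let $\Theta$ be the closed ball about zero of a given radius $K_0>0$, and let $L=\lceil\log n\rceil$. Choose $\tilde\theta$ to minimise $\sum_{j\le L}\Psi(a_j,\theta)^2$ over $\Theta$. Form the $2L$-vectors

$$g(\theta)=\Big(\Psi(a_j,\theta),\ \frac1n\sum_i\mathsf C_i(a_j)\Big)_{j\le L},\qquad \hat\xi_i=\Big(\frac1{n-1}\sum_{i'\ne i}(k_{ii'}+k_{i'i})(a_j,\tilde\theta),\ \mathsf C_i(a_j)\Big)_{j\le L}.$$

With $\hat G=-\partial_\theta g(\tilde\theta)$ and $\hat\Omega=(n^{-1}\sum_i\hat\xi_i\hat\xi_i^\top+L^{-1}I_{2L})^{-1}$, the estimator is

$$\hat\theta=\tilde\theta+\hat{\mathcal I}^{-1}\hat G^\top\hat\Omega\,g(\tilde\theta),\qquad\hat{\mathcal I}=\hat G^\top\hat\Omega\hat G.\tag{3.4}$$

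If $\hat{\mathcal I}$ is singular, set $\hat\theta=\tilde\theta$.

## 4 Large sample results

Let $\bar Z=r_Z/r_1$. The complete-data efficient score and information are

$$\ell_\infty=\int(Z-\bar Z)\,dM,\qquad\mathcal I_\infty=E\ell_\infty\ell_\infty^\top.$$

**Assumption 4.1.**

1. $\theta_0\in\Theta$, $|Z|\le K$, $K^{-1}\le h_0\le K$, and $h_0$ is $K$-Lipschitz.
2. $Z$ is left-continuous and does not jump at visits or at $T$. The process $Z(t+)$ is the sum of an adapted $K$-Lipschitz process and a martingale whose predictable variation has $K$-Lipschitz trace.
3. $E\exp(5K_0|\varepsilon|)\le K$.
4. The smallest eigenvalue of $\mathcal I_\infty$ is at least $K^{-1}$.

*Remark 4.1.* The second condition covers spline trajectories with bounded random coefficients of any joint law. It also covers bounded diffusions with bounded coefficients, and multi-state markers with bounded transition rates. The errors may be Gaussian, skewed, or correlated across markers.

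**Theorem 4.1 (any fixed visit rate).** *Fix a law satisfying (2.1)–(2.3) and Assumption 4.1.*

*(a) No other $\theta\in\Theta$ gives the same law of $O$ in $\mathcal P$.*

*(b) The efficient score $\ell_\alpha$ in $\mathcal P$ has a nonsingular covariance $\mathcal I_\alpha$, given by*

$$v^\top\mathcal I_\alpha v=\sup_{a,\chi\in\operatorname{span}\{a_j\}}\Big[2v^\top G(a)-E\{U(a^\circ)+\mathsf C(\chi)\}^2\Big].\tag{4.1}$$

*(c) The estimator $\hat\theta$ is regular and efficient in $\mathcal P$, with*

$$\sqrt n(\hat\theta-\theta_0)=\mathcal I_\alpha^{-1}n^{-1/2}\sum_i\ell_{\alpha,i}+o_P(1),\qquad\hat{\mathcal I}=\mathcal I_\alpha+o_P(1).$$

**Theorem 4.2 (any diverging visit rate).** *Along every sequence of laws satisfying (2.1)–(2.3) and Assumption 4.1, with $K,K_0,d$ fixed and $m=m_n\to\infty$,*

$$\sqrt n(\hat\theta-\theta_0)=\mathcal I_\infty^{-1}n^{-1/2}\sum_i\ell_{\infty,i}+o_P(1),\qquad\hat{\mathcal I}=\mathcal I_\infty+o_P(1).$$

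*Remark 4.2.* This is the expansion of the partial likelihood estimator computed from exact event times and entire error-free trajectories (Andersen and Gill, 1982). No relation between $m_n$ and $n$ is required. Under either theorem $(n\hat{\mathcal I})^{1/2}(\hat\theta-\theta_0)$ is asymptotically standard normal, so the same confidence regions serve in both regimes.

**Proposition 4.1 (estimated visit intensity).** *Suppose that $\alpha=\alpha_0(t,H)\exp\{\rho_0^\top X(t,H)\}$, where $\alpha_0$ and $X$ are known, $|X|\le K$, and $\rho_0$ has fixed dimension. Under the conditions of either theorem, its expansion continues to hold when $\rho_0$ is replaced by any $\hat\rho=\rho_0+O_P\{(nm)^{-1/2}\}$.*

This is the usual rate of the likelihood estimator of a parametric visit intensity.

We next consider visits that are not random. A *deterministic rule* chooses each visit time as a function of the individual's record so far. The same rule is used for all individuals, and it may depend on $n$.

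**Theorem 4.3 (deterministic visits).** *Let $d=1$, $K_0\ge1$, and let $K$ exceed an absolute constant. For each integer $p\ge1$ there is $c_p>0$ with the following property. Take any deterministic rule with at most $m\ge1$ visits after baseline, and any estimator $\check\theta$. Then*

$$P\big\{|\check\theta-\theta_0|\ge c_p(nm)^{-p/(2p+1)}\big\}\ge\tfrac14$$

*for some law satisfying (2.1) and Assumption 4.1 whose trajectories have their first $p$ derivatives bounded by 1. This holds even if $T\wedge1$ is observed exactly and there is no measurement error.*

*Remark 4.3.* A uniform root-$n$ rate under a deterministic rule therefore requires $m\gtrsim n^{1/(2p)}$. Over the class in Assumption 4.1 it requires $m\gtrsim\sqrt n$. Random visits at rate $\log\log n$ give complete-data efficiency uniformly over that class.

## 5 Discussion and concluding remarks

Under our conditions, random timing of visits can replace the longitudinal half of a joint model. Several markers, dependent random effects and non-normal errors need no separate treatment. The estimator also ignores the measurement at the visit that detects the event, so it is unaffected if the event itself changes the marker.

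The results have limitations. Visits must be possible at every time, which excludes narrow protocol windows, and drop-out before the closing visit is not covered. Boundedness of the marker excludes exactly Gaussian random effects. Theorem 4.1 is pointwise, and $\mathcal I_\alpha$ can be small when visits are rare. Its bound refers to a model in which visits may influence the later marker path, and knowing that they do not could increase the information. That qualification does not affect Theorem 4.2, since the complete-data bound is attained there.

Finally, the instruments and tuning constants were chosen for the proofs. We have not studied finite-sample performance.

# Supplementary Material

## A Notation and Lemmas

The lemmas assume (2.1)–(2.3) and Assumption 4.1. Constants $C$ depend only on $K,K_0,d$ unless stated otherwise. We write $\|\cdot\|$ for the $L^2(P)$ norm, $|\cdot|$ for the Euclidean or Frobenius norm, and $H^1$ for the Sobolev space on $[0,1]$. Let

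$$\|\phi\|_0^2=E\int_0^1Y\phi^2dt,\qquad\|\phi\|_1^2=\|\phi\|_0^2+E\int_0^{T^R}\dot\phi^2dt.$$

The symbols $\tilde O$ and $\tilde O_P$ ignore powers of $L$, and $\delta_n=n^{-1/14}$.

Let $\Pi$ be the $L^2$ projection onto $\psi_0,\ldots,\psi_{J-1}$. For $f\in H^1$, $(\Pi f)'$ is a partial sum of the sine series of $f'$. Hence $\Pi$ is a contraction on $H^1$, it converges strongly to the identity there, and

$$\|f-\Pi f\|_{L^2}\le J^{-1}\|f'\|_{L^2},\qquad\sup|(\Pi f)'|\le\sqrt{2J}\,\|f'\|_{L^2}.\tag{A.1}$$

Put $a^J=a\Pi r_1-\Pi r_a$ and $\xi=(U(a_j^J),\mathsf C(a_j))_{j\le L}$. Let $G$ be the $2L\times d$ matrix with corresponding rows $G(a_j)^\top$ and $0$.

**Lemma A.1.** *(a) For $\theta\in\Theta$ and $k\ge0$,*

$$\|\mathsf N(\phi)\|\le C\|\phi\|_1,\qquad\|\partial_\theta^k\mathsf R_\theta(\phi)\|\le C_k\|\phi\|_0,\qquad\Big\|U(\phi)-\int\phi\,dM\Big\|\le Cm^{-1/2}\|\phi\|_1.$$

*(b) We have $r_1\ge1/C$. For standardised $a$, the functions $r_a$ and $f_a$ are bounded by $C$ and are $C$-Lipschitz. Consequently $\|a^J\|_1\le C$ and $\|a^J-a^\circ\|_0\le C/J$.*

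**Lemma A.2.** *For each $\kappa>0$ there is $C_\kappa$, independent of the law, with the following property. If $m\ge C_\kappa$, some $a=\sum_{j\le C_\kappa}y_ja_j$, with $y_j\in\mathbb R^d$ and $|y_j|\le C_\kappa$, satisfies $\|a^\circ-(Z-\bar Z)\|_0\le\kappa$.*

**Lemma A.3.** *Let $\varphi:\mathbb R^d\to\mathbb R$ be continuous. If $E\int a_j^\circ\varphi(Z)\,dN=0$ for every $j$, then for almost every $t$, $\varphi(Z(t))$ is almost surely constant on $\{T\ge t\}$.*

**Lemma A.4.** *Consider a sequence of laws. Let $\ell$ be a mean-zero $d$-vector, possibly depending on $n$, whose covariance $\mathcal I$ has eigenvalues bounded away from zero and infinity. Suppose that:*

*(i) for some $c_0>0$, all large $n$ and all $\theta\in\Theta$, $\sum_{j\le L}\bar\Psi(a_j,\theta)^2\ge c_0|\theta-\theta_0|^2$;*

*(ii) for each $\kappa>0$ there is $\ell^\kappa$ with $\|\ell^\kappa-\ell\|\le\kappa$ and $E\xi\ell^{\kappa\top}=G+\tilde O(1/J)$;*

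*(iii) for each $\kappa>0$ there are matrices $B_n$ of bounded norm with $\limsup\|\ell-B_n^\top\xi\|\le\kappa$.*

*Then $\hat{\mathcal I}=\mathcal I+o_P(1)$ and $\sqrt n(\hat\theta-\theta_0)=\mathcal I^{-1}n^{-1/2}\sum_i\ell_i+o_P(1)$.*

For the last lemma, fix the law and consider the paths

$$\tau\mapsto\big(\theta_0+\tau v,\ \lambda e^{\tau\eta_1},\ (1+\tau\eta_2)Q,\ (1+\tau\eta_0)\pi\big).\tag{A.2}$$

Here $\eta_0(H_0)$, $\eta_1(t)$ and $\eta_2(t,H,w)$ are bounded, and $\int\eta_0d\pi=\int\eta_2dQ=0$. These paths lie in $\mathcal P$ by Proposition 2.1. Let $\mathcal T$ be the closed span of their scores when $v=0$. Let $\mathcal K$ be the closed span of all $U(a_j^\circ)$ and $\mathsf C(a_j)$.

**Lemma A.5.** *(a) Each path (A.2) is differentiable in quadratic mean. Its score $\dot\ell$ is orthogonal to every $\mathsf C(\chi)$. For instruments with $\phi$ and $\dot\phi$ bounded,*

$$E\{U(\phi)\dot\ell\}=E\int\phi\,\{v^\top Z+v^\top\nabla\log c(\theta_0)+\eta_1\}\,dN.\tag{A.3}$$

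*(b) Among mean-zero square-integrable functions of $O$, $\mathcal K=\mathcal T^\perp$.*

## B Proofs

### Proof of Proposition 2.1

(a) Consider the filtration generated by the observations and $N$. On $\{t\le T\}$ its predictable processes are functions of $(t,H(t))$. Projecting (2.1) and (2.2) onto it gives intensity $Y\mu$ for the event and $Y\alpha\,Q(dw)$ for event-free visits. After $T$, the next visit has intensity $\alpha$.

The same intensities result if, from each record, we run independent clocks with hazards $\alpha$ and $\mu$ and draw measurements from $Q$. Intensities in the natural filtration, together with the initial law, determine the law of a marked point process (Jacod, 1975). This proves (a).

(b) Take no measurement error and $h_0=\lambda$. Choose a jointly measurable $\Xi(t,H,\cdot)$ that maps the uniform law on $(0,1)$ to $Q(\cdot\mid t,H)$. For the current record put $h(t,y)=\lambda(t)e^{\theta_0^\top\Xi(t,H,y)}$, so that $\int h(t,y)dy=\mu$.

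Draw a variable $\zeta$ uniformly at time 0 and after each visit. Between visits let it jump into $dy$ at rate $h(t,y)dy$. Set $Z(t)=\Xi(t,H,\zeta(t-))$, let the event occur at rate $h(t,\zeta(t-))$, and run the visit clock independently. Then (2.1) and (2.2) hold.

Given no further visit, the sub-density $\varpi(t,y)$ of $\zeta(t)$ on survival solves

$$\partial_t\varpi=-(h+\mu)\varpi+h\int\varpi(t,y')dy',\qquad\varpi(s,\cdot)=1.$$

Variation of constants and Gronwall's inequality give uniqueness, because $\mu$ is bounded. The function $\varpi(t,y)=S(t,H)$ is a solution. Thus the survival probability is $S$, and $\zeta$ is uniform among survivors, whose measurements therefore have law $Q$. ∎

### Proof of Theorem 4.1

Suppose that $\bar\Psi(a_j,\theta_0+v)=0$ for all $j$, or that $v^\top G(a_j)=0$ for all $j$. Apply Lemma A.3 with $\varphi(z)=e^{v^\top z}$ or $\varphi(z)=v^\top z$, respectively. In either case $v^\top\mathcal I_\infty v=0$, so $v=0$.

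The law of $O$ determines $Q$ and $\mu$ almost everywhere. If $(\theta,\lambda')$ gives the same law, then (2.4) implies $f_a=\lambda'r_{a,\theta}$ for every bounded instrument $a$. Hence $\bar\Psi(a_j,\theta)=0$ for all $j$, which proves (a).

Finitely many $G(a_j)$ span $\mathbb R^d$, which gives condition (i) of Lemma A.4 in a neighbourhood of $\theta_0$. By compactness, finitely many of the open sets $\{\bar\Psi(a_j,\cdot)\ne0\}$ cover the rest of $\Theta$. So (i) holds.

By Lemma A.5(b), $\ell_\alpha$ is the projection of the $\theta$-score onto $\mathcal K$. Since $r_{a^\circ}=0$, Lemma A.5(a) gives $E\{U(a^\circ)\ell_\alpha\}=G(a)$ and $E\{\mathsf C(\chi)\ell_\alpha\}=0$. This yields (4.1). It also yields nonsingularity, because the $G(a_j)$ span $\mathbb R^d$.

The vector $\ell_\alpha$ is a limit of vectors $\ell^\kappa$, each equal to the $\theta$-score minus scores of paths with $v=0$. For these, (A.3) and $\|a_j^J-a_j^\circ\|_0\le C/J$ give (ii). For fixed $j$, strong convergence of $\Pi$ in $H^1$ gives $\|U(a_j^J)-U(a_j^\circ)\|\to0$. As the coordinates of $\ell_\alpha$ lie in $\mathcal K$, (iii) follows.

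Lemma A.4 now gives the expansion. An estimator with this influence function is regular and efficient (van der Vaart, 1998, Lemmas 25.23 and 25.25). ∎

### Proof of Theorem 4.2

We apply Lemma A.4 with $\ell=\ell^\kappa=\ell_\infty$, which is bounded. The martingales $M$ and $\tilde D$ are orthogonal. Hence $E\{\mathsf C(a_j)\ell_\infty\}=0$ and

$$E\{U(a_j^J)\ell_\infty\}=E\int a_j^J(Z-\bar Z)dN=G(a_j)+O(1/J),$$

which is (ii). For the instrument $a$ of Lemma A.2, Lemma A.1 gives

$$\|U(a^J)-\ell_\infty\|\le C\kappa+C'_\kappa(m^{-1/2}+J^{-1}),$$

which yields (iii).

For (i), let $v=\theta-\theta_0$. By (3.2) and $r_{a^\circ}=0$,

$$-v^\top\bar\Psi(a,\theta)=\frac{c(\theta)}{c(\theta_0)}E\int v^\top a^\circ\,(e^{v^\top Z}-e^{v^\top\bar Z})dN\ge C^{-1}v^\top\mathcal I_\infty v-C\kappa|v|^2.$$

The inequality replaces $a^\circ$ by $Z-\bar Z$ and uses the mean value theorem. Fix a small $\kappa$. The coefficients of $a$ are bounded, so the Cauchy–Schwarz inequality gives (i). ∎

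### Proof of Theorem 4.3

Let $H_0=Z(0)=B$ be Bernoulli$(1/2)$, and let $h_0=1$. Under the first law take $Z\equiv B$ and $\theta_0=1$. For an event-free individual with $B=1$, the rule produces a fixed set $\mathcal V$ of at most $m+1$ times, including 0.

Put $w=(nm)^{-1/(2p+1)}$. Mollifying an indicator gives a function $\chi$ with values in $[0,1]$ that vanishes on $\mathcal V$, equals 1 at distance more than $3w$ from $\mathcal V$, and has $|\chi^{(j)}|\le C_pw^{-j}$ for $j\le p$. Let $\delta=\kappa w^p$, with $\kappa$ small and depending only on $p$. Under the second law take

$$Z(t)=B\{1+\delta\chi(t)\},\qquad\theta_0=(1+\delta)^{-1}.$$

Both laws satisfy the stated conditions. Under both, the data are the same function of $(B,T\wedge1)$. The two log hazards differ by at most $\delta$, and only on a set of length at most $6(m+1)w$. The Kullback–Leibler divergence between the samples is therefore at most $Cn\delta^2mw=C\kappa^2$.

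For small $\kappa$, Pinsker's inequality bounds the total variation distance by $1/2$. The parameters differ by at least $\delta/2$. So under one of the laws, $\check\theta$ errs by at least $\delta/4$ with probability at least $1/4$. ∎

### Proof of Lemma A.1

Part (a) follows from (3.1), the martingale isometry, $\alpha\ge m\ge1/K$ and Assumption 4.1(1) and (3).

For (b), $r_1$ is bounded below because $Z$ and the hazard are bounded and $c(\theta_0)\ge e^{\theta_0^\top E\varepsilon}$. Let $\Gamma(t)=1\{T>t\}e^{\theta_0^\top Z(t+)}$. By Itô's formula and Assumption 4.1(2), $\Gamma$ is a martingale plus $\int Y\mathfrak b\,dt$ with $|\mathfrak b|\le C$, and it does not jump at visits.

Let $\phi$ and $\dot\phi$ be bounded, and let $\mathcal J\phi(t,w)$ be the jump of $\phi$ when $(t,w)$ is appended to the record. Integrating $\phi\Gamma$ by parts shows that $r_\phi$ is absolutely continuous, with

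$$r_\phi'(t)=c(\theta_0)E\Big[Y\phi\,\mathfrak b+Ye^{\theta_0^\top Z}\Big\{\dot\phi+\alpha\int\mathcal J\phi(t,Z+e)\mathcal E(de)\Big\}\Big].\tag{B.1}$$

For a standardised instrument $\alpha|\mathcal J\phi|\le K$, so this derivative is bounded. The remaining claims follow from the Lipschitz property of $\lambda$ and (A.1). ∎

### Proof of Lemma A.2

Let $m\ge b$ and $\Upsilon=F_b-Z-E\varepsilon$. Since $|[w]_b-w|\le|w|^2/b$,

$$\int[Z+e]_b\,\mathcal E(de)-F_b=-\Upsilon+O(1/b).$$

Consider the drift of $1\{T>t\}|\Upsilon(t+)|^2$. Visits contribute at most $Y(-2b|\Upsilon|^2+C|\Upsilon|+Cb^4/m)$. The motion of $Z$ contributes at most $Y(2K|\Upsilon|+K)$. The event contributes a nonpositive amount. The total is at most $-bY|\Upsilon|^2+C(1+b^4/m)$. Integrating over $[0,1]$ gives

$$\|F_b-Z-E\varepsilon\|_0^2\le C(b^{-1}+b^3/m).$$

The map $a\mapsto a^\circ$ is bounded for $\|\cdot\|_0$, and $\{(Z+E\varepsilon)/r_1\}^\circ=Z-\bar Z$. The function $1/r_1$ is bounded and $C$-Lipschitz. Its Bernstein polynomials therefore approximate it uniformly, with degree and coefficient bounds depending only on the accuracy. Take $a$ to be such a polynomial times $F_b$, choosing first $b$ and then $m$ large. ∎

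### Proof of Lemma A.3

With $\bar\varphi=r_{\varphi(Z)}/r_1$, the hypothesis reads $E\int r_1a_j\{\varphi(Z)-\bar\varphi\}dN=0$. Let $\varphi_t(z)=\{\varphi(z)-\bar\varphi(t)\}e^{\theta_0^\top z}$, modified outside $\{|z|\le K\}$ to be continuous with compact support. The first family in (3.3) shows that, for almost every $t$,

$$E\{Y(t)\varphi_t(Z(t))\mid H(t)\}=0.\tag{B.2}$$

Fix such a $t>0$. By Girsanov's theorem, define $P^\delta$ by changing the visit intensity to $\delta^{-2}$ on $(t-\delta,t)$. It agrees with $P$ on $\mathcal F_{t-\delta}$. Its density process has finite variation and jumps only at visits, so martingales that do not jump at visits remain local martingales. Thus (2.1) and Assumption 4.1(2) hold under $P^\delta$ with the same constants.

Let $\hat Z=\delta\sum(W_k-E\varepsilon)$, summed over event-free visits in $(t-\delta,t)$. On $\{T\ge t\}$, both $\hat Z$ and the density of $P^\delta$ are functions of $H(t)$. Hence (B.2) gives

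$$E^\delta\{Y(t)\varphi_t(Z(t))\varphi_t(\hat Z)\}=0.$$

Under $P^\delta$, $\hat Z$ equals $\delta^{-1}\int_{t-\delta}^tYZ\,du$ plus a martingale term of variance $O(\delta)$. Also $E^\delta|Z(u)-Z(t-\delta)|^2\le C\delta$ for $u\in[t-\delta,t]$, and $P^\delta\{Y(t)\ne Y(t-\delta)\}\le C\delta$.

The last displayed expectation therefore equals $E\{Y(t-\delta)\varphi_t(Z(t-\delta))^2\}+o(1)$. Letting $\delta\to0$ gives $E\{Y(t)\varphi_t(Z(t))^2\}=0$. ∎

### Proof of Lemma A.4

*Step 1: uniform bounds.* For standardised $a$ and numbers $y_u$, we have $\|a\sum y_u\psi_u\|_1^2\le C\sum(1+u^2)y_u^2$. Condition on $O_{i'}$ and apply Lemma A.1(a) to obtain, for every order $l$,

$$\|\partial_\theta^lk_{ii'}(a,\theta)\|\le C_lJ^{3/2}.\tag{B.3}$$

Each derivative of $\Psi$ thus has standard deviation $O(J^{3/2}n^{-1/2})=O(\delta_n)$. Its mean is obtained by differentiating

$$E\Psi(a,\theta)=\int(r_{1,\theta}\Pi f_a-r_{a,\theta}\Pi f_1)dt.$$

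By (A.1), this differs from the corresponding derivative of $\bar\Psi$ by $O(1/J)$.

Sobolev's inequality bounds a supremum over $\Theta$ by the $L^2(\Theta)$ norms of finitely many derivatives. Hence (B.3) also holds with $\sup_\Theta$ inside the norm, and

$$\Big\|\sup_\Theta|\partial_\theta^l(\Psi-\bar\Psi)(a,\theta)|\Big\|\le C\delta_n,\qquad l\le2.\tag{B.4}$$

*Step 2: expansion at $\theta_0$.* Write $\Pi^\perp=I-\Pi$. Since $f_ar_1=f_1r_a$,

$$E\Psi(a,\theta_0)=\int(\Pi^\perp f_1\,\Pi^\perp r_a-\Pi^\perp f_a\,\Pi^\perp r_1)dt=O(J^{-2})=O(n^{-1/2}\delta_n).$$

By (B.3), the degenerate part of the Hoeffding decomposition has norm $O(J^{3/2}/n)=O(n^{-1/2}\delta_n)$. The linear part is the centred average of

$$E(k_{ii'}+k_{i'i}\mid O_i)=\mathsf N_i(a^J)-\mathsf R_{i,\theta_0}(a\Pi f_1-\Pi f_a).\tag{B.5}$$

By (A.1) and Lemma A.1, (B.5) is within $C/J$ of $U_i(a^J)$ in $L^2(P)$. Consequently

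$$\sqrt n\,g(\theta_0)=n^{-1/2}\sum_i\xi_i+\tilde O_P(\delta_n).\tag{B.6}$$

*Step 3: the preliminary estimator.* Regard $\Psi$ and $\bar\Psi$ as $L$-vectors. By (i), the definition of $\tilde\theta$, and (B.4),

$$\sqrt{c_0}\,|\tilde\theta-\theta_0|\le|\bar\Psi(\tilde\theta)|\le2|\Psi(\theta_0)|+\tilde O_P(\delta_n)|\tilde\theta-\theta_0|.$$

Thus $\tilde\theta-\theta_0=\tilde O_P(n^{-1/2})$. Using (B.4) again, $\hat G=G+\tilde O_P(\delta_n)$ and

$$g(\tilde\theta)=g(\theta_0)-\hat G(\tilde\theta-\theta_0)+\tilde O_P(n^{-1}).$$

*Step 4: the weight matrix.* By the uniform form of (B.3), replacing $\tilde\theta$ by $\theta_0$ changes the $\hat\xi_i$ by $\tilde O_P(\delta_n)$ in empirical root mean square. At $\theta_0$, the average over $i'$ differs from (B.5) by $O(\delta_n)$ in $L^2(P)$. Hence $n^{-1}\sum|\hat\xi_i-\xi_i|^2=\tilde O_P(\delta_n^2)$.

By (A.1), $|a_j^J|\le C$ and $|\mathsf N(a_j^J)|\le C\sqrt J$. The Burkholder–Rosenthal inequality bounds the fourth moments of $\mathsf R_{\theta_0}(\lambda a_j^J)$ and $\mathsf C(a_j)$ by $C$. Therefore

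$$n^{-1}\sum\xi_i\xi_i^\top=E\xi\xi^\top+\tilde O_P(Jn^{-1/2}).$$

Let $\Omega=(E\xi\xi^\top+L^{-1}I_{2L})^{-1}$. Both $\Omega$ and $\hat\Omega$ have operator norm at most $L$, so $\hat\Omega=\Omega+\tilde O_P(\delta_n)$. With $\ell_n=G^\top\Omega\xi$, equation (3.4) now gives

$$\hat{\mathcal I}=G^\top\Omega G+o_P(1),\qquad\hat{\mathcal I}\sqrt n(\hat\theta-\theta_0)=n^{-1/2}\sum_i\ell_{n,i}+o_P(1),\tag{B.7}$$

the second whenever $\hat{\mathcal I}$ is invertible.

*Step 5: the limit.* Let $G_\kappa=E\xi\ell^{\kappa\top}$. The matrix $B=\Omega G_\kappa$ minimises $\|\ell^\kappa-B^\top\xi\|^2+|B|^2/L$. Comparison with $B_n$ from (iii) gives

$$\limsup\|\ell^\kappa-G_\kappa^\top\Omega\xi\|\le2\kappa.$$

By (ii), $\|(G-G_\kappa)^\top\Omega\xi\|\to0$. As $\kappa$ is arbitrary, $\|\ell_n-\ell\|\to0$. Finally, $G^\top\Omega G=E\ell_n\ell^{\kappa\top}+o(1)$ for every $\kappa$, so $G^\top\Omega G=\mathcal I+o(1)$. The lemma follows from (B.7). ∎

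### Proof of Lemma A.5

In this proof constants may depend on $m$, and $\asymp$ denotes equality up to such constants.

*Step 1: preliminaries.* Let $\nu$ be the finite measure giving the expected number of event-free records, including the baseline record, that fall in a set. Let $\sigma$ be Lebesgue measure on $[0,1]$ plus unit masses at 0 and 1. Under $\nu$, the measure induced by $s(H)$ is comparable to $\sigma$ on $[0,1)$. Given $H$, the law of the next visit time is comparable to $\sigma$ on $(s,1]$.

Put $q(t,H)=\exp\{-\int_s^t(\alpha+\mu)\}$. Both $q$ and $\mu$ are bounded above and away from zero, and $q$ is Lipschitz in $t$. Moreover,

$$q\mu/h_0=E[\Gamma(t)1\{\text{no visit in }(s,t]\}\mid H],\qquad t<1,$$

and the process inside the expectation has bounded drift. Thus $\mu$ has a version that is Lipschitz in $t$, uniformly in $H$.

Let $\mathbb H$ be the Hilbert space of instruments with

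$$\|\phi\|_{\mathbb H}^2=\int\Big\{\phi(1,H)^2+\int_s^1\dot\phi^2dt\Big\}\nu(dH).$$

This dominates a constant multiple of $\|\phi\|_1^2+\int\sup_t\phi^2\,d\nu$. The first family in (3.3) spans a dense subspace. By (B.1), $\phi\mapsto r_\phi$ is bounded from $\mathbb H$ to $H^1$. Hence $\phi\mapsto\phi^\circ$ is bounded on $\mathbb H$, and $U(\phi^\circ)\in\mathcal K$ for every $\phi\in\mathbb H$.

*Step 2: scores.* Take martingale differences along the successive draws in Proposition 2.1. Every mean-zero square-integrable function of $O$ splits into four orthogonal parts, due to the baseline record, the visit times, the event statuses and the measurements.

The visit parts form the closed span of the $\mathsf C(a_j)$, by martingale representation for a single lifetime. A measurement part has the form $\mathsf M(\eta)=\sum_{V_k<T}\eta(V_k,H(V_k),W_k)$ with $\int\eta\,dQ=0$. A status part has the form

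$$\mathsf B(A)=\sum_{\text{visits }t>0}A(t,H(t))\frac{S(t,H(t))-1\{T>t\}}{1-S(t,H(t))},$$

and

$$\|\mathsf B(A)\|^2\asymp\iint_{t>s}\frac{A(t,H)^2}{t-s}\,\sigma(dt)\nu(dH).\tag{B.8}$$

Along (A.2), each factor of the likelihood ratio has a logarithm with two bounded $\tau$-derivatives. The number of factors has all exponential moments. This gives differentiability in quadratic mean.

Let $Q^*$ denote expectation under the law proportional to $e^{\theta_0^\top w}Q(dw)$, and let $A_\omega(t,H)=\int_s^t\omega\mu\,du$. The score is

$$\dot\ell=\eta_0+\mathsf M(\eta_2)+\mathsf B(A_\omega),\qquad\omega=v^\top Q^*w+\eta_1+Q^*\eta_2.$$

The variable $U(\phi)$ is a sum of one term per visit. Each term has conditional mean zero given the preceding record, since $EU(\phi1_B)=0$ for every set $B$ of records. Covariances can therefore be computed visit by visit.

For a visit at $t<1$, the conditional mean of the product of the terms of $U(\phi)$ and $\mathsf B(A)$ is $AS\{\phi-\dot\phi/\alpha+\phi\mu/\alpha\}$. The visit density is $\alpha q/S$, and the product of these two expressions is $-A\,\partial_t(q\phi)$. Adding the closing visit gives

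$$E\{U(\phi)\mathsf B(A)\}=\langle A,\phi\rangle:=\int\Big\{(Aq\phi)(1,H)-\int_s^1A\,\partial_t(q\phi)dt\Big\}\nu(dH).\tag{B.9}$$

Integration by parts yields $\langle A_\omega,\phi\rangle=E\int\phi\omega\,dN$. In the same way,

$$E\{U(\phi)\mathsf M(\eta_2)\}=-E\int\phi\,Q^*\eta_2\,dN.$$

The terms in $\eta_2$ cancel. By the definition of $Q$, $E\int\phi\,Q^*w\,dN=E\int\phi\{Z+\nabla\log c(\theta_0)\}dN$. The score has no visit part, so (a) follows. It implies $\mathcal T\subset\mathcal K^\perp$.

*Step 3: reduction to a status part.* Take an element of $\mathcal K^\perp$. We must show that it lies in $\mathcal T$. It has no visit part, and its baseline part is in $\mathcal T$.

We have $(Q^*\eta)^2\le C\int\eta^2dQ$ and $A_\omega^2/(t-s)\le C\int_s^1\omega^2du$. By (B.8), $\|\mathsf B(A_{Q^*\eta})\|\le C\|\mathsf M(\eta)\|$. Approximation by bounded $\eta$ then shows that $\mathsf M(\eta)+\mathsf B(A_{Q^*\eta})\in\mathcal T$ for every measurement part. After subtracting these members of $\mathcal T$, we may assume that the element is $\mathsf B(A)$.

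*Step 4: the form of $A$.* Since $\phi-f_\phi/f_1=(\phi/r_1)^\circ$, we have $\langle A,\phi\rangle=\langle A,f_\phi/f_1\rangle$ for all $\phi\in\mathbb H$. The map $f\mapsto\langle A,f/f_1\rangle$ is bounded on $H^1$. By the Riesz theorem there is $\Lambda\in L^2(\sigma)$ with $\Lambda(0)=0$ such that

$$\langle A,\phi\rangle=\Lambda(1)f_\phi(1)-\int_0^1\Lambda f_\phi'\,dt.\tag{B.10}$$

Define

$$A^\Lambda(t,H)=\mu(s,H)\{\Lambda(t)-\Lambda(s)\}+\int_s^t\dot\mu(u,H)\{\Lambda(t)-\Lambda(u)\}du.\tag{B.11}$$

If $\Lambda$ is Lipschitz, then $A^\Lambda=A_{\Lambda'}$. In that case $\mathsf B(A^\Lambda)\in\mathcal T$, and $\langle A^\Lambda,\phi\rangle=\int\Lambda'f_\phi\,dt$ equals the right side of (B.10).

The latter equality extends to every $\Lambda\in L^2(\sigma)$ with $\Lambda(0)=0$, because both sides are continuous in $L^2(\sigma)$. Hence $\langle A-A^\Lambda,\phi\rangle=0$ for all $\phi\in\mathbb H$. Multiplication by $q$ is a bijection of $\mathbb H$, so (B.9) forces $A=A^\Lambda$ almost everywhere.

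*Step 5: approximation of $\Lambda$.* The square of the integral in (B.11), divided by $t-s$, is at most $C\{\Lambda(t)^2+\|\Lambda\|_{L^2(\sigma)}^2\}$. By (B.8),

$$\|\mathsf B(A^\Lambda)\|^2+\|\Lambda\|^2_{L^2(\sigma)}\asymp\mathcal D(\Lambda):=\iint_{s<t}\frac{\{\Lambda(t)-\Lambda(s)\}^2}{t-s}\sigma(ds)\sigma(dt)+\|\Lambda\|^2_{L^2(\sigma)}.$$

Thus $\mathcal D(\Lambda)<\infty$, and it suffices to approximate $\Lambda$ in $\mathcal D$ by Lipschitz functions.

Subtracting $t\Lambda(1)$, assume $\Lambda(0)=\Lambda(1)=0$. With $\iota(t)=\min(t,1-t)$, the atoms of $\sigma$ give $\int\Lambda^2/\iota\,dt<\infty$. The cut-offs $\chi_\delta=\min\{1,(\iota/\delta-1)_+\}$ satisfy

$$\frac{\{\chi_\delta(t)-\chi_\delta(s)\}^2}{|t-s|}\le\frac4{\iota(t)}.$$

Indeed, when $\iota(t)\le4\delta$ this follows from their Lipschitz constant. Otherwise the numerator vanishes unless $|t-s|\ge\iota(t)/2$. Dominated convergence now gives $\mathcal D((1-\chi_\delta)\Lambda)\to0$.

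We may therefore assume that $\Lambda$ has compact support in $(0,1)$, and extend it by zero. The function

$$\{\Lambda(t)-\Lambda(s)\}\,|t-s|^{-1/2}\,1\{|t-s|\le1\}$$

lies in $L^2(\mathbb R^2)$, and translating $\Lambda$ translates it. By continuity of translation in $L^2$, the mollifications of $\Lambda$ converge to $\Lambda$ in $\mathcal D$. Hence $\mathsf B(A)\in\mathcal T$. ∎

### Proof of Proposition 4.1

Regard $g$ and $\hat\xi_i$ also as functions of $\rho$ in the unit ball about $\rho_0$. The instruments (3.3) do not involve $\rho$. Changing $\rho$, or differentiating in it, multiplies the weights $1/\alpha$ by bounded factors. So (B.3) holds for all derivatives in $(\theta,\rho)$, while the $\rho$-derivatives of $\mathsf C(a_j)$ are $O(\sqrt m)$.

Substituting $\hat\rho$ therefore changes the $\theta$-derivatives of $g$ by $\tilde O_P(\delta_n)$, uniformly on $\Theta$. It changes the $\hat\xi_i$ by the same order in empirical root mean square. A second-order Taylor expansion gives

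$$g(\theta_0,\hat\rho)=g(\theta_0,\rho_0)+E\{\partial_\rho g(\theta_0,\rho_0)\}(\hat\rho-\rho_0)+\tilde O_P(n^{-1/2}\delta_n).$$

Let $\mathsf S=\int X\,d\tilde D$, so that $\|\mathsf S\|\le C\sqrt m$. By (3.1), for a fixed instrument $\phi$,

$$E\,\partial_\rho U(\phi)=E\int_0^{T^R}\{1\{t>T\}\dot\phi+Yh_0e^{\theta_0^\top Z}\phi\}X\,dt=-E\{U(\phi)\mathsf S\}.$$

Likewise $E\,\partial_\rho\mathsf C(a_j)=-E\{\mathsf C(a_j)\mathsf S\}$. Differentiating the bilinear kernel $k_{ii'}$ and arguing as for (B.5), we obtain

$$E\,\partial_\rho g=-E\xi\mathsf S^\top+\tilde O(1/J).$$

The added term in $g(\theta_0,\hat\rho)$ is $\tilde O_P(n^{-1/2})$, so Steps 3 and 4 of Lemma A.4 are unchanged. The right side of the expansion in (B.7) gains the term

$$-E(\ell_n\mathsf S^\top)\sqrt n(\hat\rho-\rho_0)+o_P(1).$$

Both $\ell_\alpha$ and $\ell_\infty$ are orthogonal to $\mathsf S$. This term is therefore $O_P(\|\ell_n-\ell\|)+o_P(1)=o_P(1)$. ∎
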